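# Limits of Integral Estimates in Noncommutative Geometric Gait Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric gait analysis estimates displacement from a few integrals over a gait. Bass, Ramasamy, and Hatton added a third order correction to this estimate and proposed continuing to fourth order. We determine how far such corrections can go near a shape at which the curvature satisfies an explicit noncommutativity condition. We allow any function of the starting shape and $N$ integrals fixed in advance, with $N$ at least the dimension of the position space. On near-circular gaits of small size $\ell$ with $s\ge2$ bounded derivatives, the least worst-case error is $\Theta(\ell^5N^{-2s-2})$ for two shape variables. For three or more, with the circle suitably oriented, it is $\Theta(\ell^4N^{-2s-1})$. For two shape variables and simple gaits restricted only by their starting shape and a small length bound $L$, the error remains $\Theta(L^5)$ for every such number of surface integrals, even if they are chosen adaptively. The Purcell swimmer satisfies the condition, and the differential drive car does not.

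## I. Introduction

A swimming or crawling robot advances by repeating a cycle of shape changes, or gait. Designing a gait means comparing many candidate cycles, so it helps to have a formula for displacement that is simpler than the equations of motion.

Geometric mechanics supplies such a formula. The local connection $\mathbf A$ converts shape velocity into body velocity. Integrating its curvature over the region inside a gait $\phi$ gives the corrected body velocity integral (cBVI) [1], [2]:

$$
g_\phi\approx\exp\Big(\underbrace{\iint_\phi F}_{\text{cBVI}}\Big),\qquad F=d\mathbf A+[\mathbf A_1,\mathbf A_2].\tag{1}
$$

The components of $F$ serve as *height functions* for gait optimization [3]. Bass, Ramasamy, and Hatton [4] used the Baker-Campbell-Hausdorff (BCH) series to correct (1) at third order, and proposed fourth order as a next step. Their formula combines the cBVI with the mean of $\mathbf A$, the gait size, and the starting phase. With size read from the enclosed area, it is a function of the starting shape and finitely many surface integrals.

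Series for the displacement go back at least to Radford and Burdick [5]. Grong and Pansu [6] proved that (1) has at most fourth order error in a radial gauge. The closest result to ours is due to Boedihardjo, Ni, and Qian [7]: the winding numbers of a planar loop determine its logarithmic signature through degree four, but not at degree five. That obstruction needs self-intersecting loops, because a simple gait is determined by its winding numbers and starting point. It therefore does not settle what finitely many integrals achieve on simple or convex gaits.

In this paper, we find the least error of *any* formula built from $N$ integrals. We work near a shape at which the system is noncommutative in the sense of §II-A, and take $N$ at least the dimension of the position space. For near-circular gaits of small size $\ell$ with $s\ge2$ bounded derivatives, and integrals fixed in advance, the least worst-case error is

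$$
E_N(\ell)\asymp
\begin{cases}
\ell^5N^{-2s-2}&\text{for two shape variables},\\
\ell^4N^{-2s-1}&\text{for three or more}.
\end{cases}\tag{2}
$$

The constants are independent of $\ell$ and $N$. In the second case, the circle is oriented as in §II-A. Thus the approach of [4] can be carried through fourth order and no further with two shape variables, even on convex gaits. With more shape variables, it ends at third order.

The decay in (2) relies on the regularity of the gaits. For two shape variables and all simple gaits of length at most $L$ from the given shape, we show that

$$
c\,\sigma L^5-O(L^6)\le\text{least error from $N$ surface integrals}\le C\sigma L^5+O(L^6).\tag{3}
$$

Here $\sigma$ is the norm of $[F,\nabla F]$, the constants $c,C>0$ are absolute, and nothing depends on $N$. Each height function may even be chosen after seeing the previous integrals. The upper bound is attained by the cBVI itself, in a suitable body frame.

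We set up the problem in §II and construct optimal-order estimates in §III. In §IV we prove the lower bounds, and in §V we apply them to the two systems studied in [4]. Remaining questions are collected in §VI.

## II. Model Background

### A. Model

The position space is a matrix Lie group $G$, such as $SE(2)$, and $|\cdot|$ is the operator norm on matrices. Shapes $r$ lie near $0\in\mathbb R^n$, with $n\ge2$. The connection is smooth, and

$$\dot g=g\,\mathbf A(r)\dot r.$$

The displacement $g_\phi$ is the final value of $g$ along $\phi$, starting from the identity. Displacements multiply when paths are concatenated. The curvature is $F(u,u')=d\mathbf A(u,u')+[\mathbf Au,\mathbf Au']$.

For $n=2$, we identify $F$ with $F(e_1,e_2)$ and set

$$
\nabla_uF=\partial_uF+[\mathbf Au,F],\qquad \sigma=\max_{|u|=1}\big|[F,\nabla_uF](0)\big|.
$$

The system is *noncommutative at $0$* if $\sigma>0$.

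For $n\ge3$, the system is *noncommutative at $0$* if the values of $F$ at $0$ do not all commute. In that case $[F(T,u),F(T,u')]\ne0$ for some $T,u,u'$. Otherwise $[F(u_1,u_2),F(u_3,u_4)]$ would be alternating in all four arguments. Exchanging the two pairs would then both preserve and reverse its sign, so it would vanish. We choose axes with $e_2$ parallel to such a $T$.

To treat both cases together, put $\nu=1$ for $n=2$ and $\nu=0$ for $n\ge3$.

### B. Gaits and Estimates

Fix an integer $s\ge2$. For $w=(v,z)\in\mathbb R\times\mathbb R^{n-2}$, let

$$r(t,w)=\tfrac{\ell}{2}\sqrt{1+v}\,(\cos t,\ \sin t,\ z).$$

The *near-circular gaits* are the loops $r(t,w(t))$, $0\le t\le2\pi$, where $w$ is periodic, of class $C^s$, and satisfies $|w^{(k)}|\le\frac12$ for $0\le k\le s$. The gait $w=0$ is a circle of diameter $\ell$. For $n=2$ all these gaits are convex: with $\varrho=\sqrt{1+v}$,

$$\varrho^2+2\dot\varrho^2-\varrho\ddot\varrho=1+v+3\dot\varrho^2-\ddot v/2>0.$$

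A *gait integral* is any real functional $m(w)$ that is continuous in the $C^s$ norm and satisfies

$$
m(w+w')+m(0)=m(w)+m(w')\tag{4}
$$

whenever $w$ and $w'$ have disjoint supports. For $n=2$, this includes the surface integral of every integrable height function. For all $n$, it includes line integrals of continuous forms, path length, Fourier coefficients, and waypoint samples.

We define

$$
E_N(\ell)=\inf_{m_1,\dots,m_N,\Psi}\ \sup_w\ \big|g_w-\Psi\big(w(0),m_1(w),\dots,m_N(w)\big)\big|.
$$

The function $\Psi$ is arbitrary and need not be continuous. Both $\Psi$ and the gait integrals $m_i$ may depend on the system and on $\ell$. This is the viewpoint of information-based complexity [8], in which Kacewicz [9] studied integral information for initial value problems.

Constants below may depend on the system, the axes, and $s$. Unless marked otherwise, they do not depend on $N$ or on the gait size.

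### C. Radial Coordinates

A change of body frame conjugates $g_\phi$ by an element determined by the starting shape. Our estimates therefore include those computed in any body frame fixed in advance, such as minimum perturbation coordinates [1].

We use the radial frame, as in [6]. Let $\Pi(r)$ be the displacement along the segment from $0$ to $r$, and replace $\mathbf A$ by $\Pi\mathbf A\Pi^{-1}-d\Pi\,\Pi^{-1}$. This changes errors by a factor $1+O(\ell)$, and leaves them unchanged for gaits starting at $0$.

From now on, $\mathbf A$ vanishes on radial directions. Contracting the curvature with $r$ and integrating along rays gives

$$
\mathbf A(r)u=\int_0^1\tau F_{\tau r}(r,u)\,d\tau.\tag{5}
$$

For $n=2$ this reads

$$
\mathbf A=\bar F(r)\,(r_1dr_2-r_2dr_1),\qquad \bar F(r)=\tfrac12F(0)+\tfrac13\nabla_rF(0)+O(|r|^2).\tag{6}
$$

In particular $[\mathbf A_1,\mathbf A_2]=0$, so the cBVI equals $\oint\mathbf A$. The same equality holds for $n\ge3$ when the curvature is integrated over the cone joining the gait to $0$.

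### D. The Baker-Campbell-Hausdorff Remainder

Let $\dot Z=ZY(t)$ on an interval, with $Z$ initially the identity, and put $\kappa=\int|Y|$. We use the standard estimate

$$
\Big|Z_{\rm final}-\exp\int Y\Big|\le\tfrac12e^{5\kappa}\iint_{t<t'}\big|[Y(t),Y(t')]\big|.\tag{7}
$$

To verify it, let $X(t)=\int^tY$. Then

$$\frac{d}{dt}\big(e^XZ^{-1}\big)=e^X\Big(\int_0^1\big(e^{-\tau X}Ye^{\tau X}-Y\big)\,d\tau\Big)Z^{-1}.$$

The right side has norm at most $\frac12e^{4\kappa}|[X,Y]|$. Integrating and multiplying by $Z$ gives (7).

For $n=2$ and $|r|,|r'|\le L$, equation (6) gives

$$[\bar F(r),\bar F(r')]=\tfrac16[F,\nabla_{r'-r}F](0)+O(L^2).$$

A loop of length at most $L$ through $0$ has diameter at most $L/2$, and satisfies $\int|r_1dr_2-r_2dr_1|\le L^2/4$. Hence

$$
\Big|g_\phi-\exp\oint_\phi\mathbf A\Big|\le\frac{\sigma L^5}{768}+O(L^6).\tag{8}
$$

In the same way, (5)–(7) show that the radial cBVI has error $O(\ell^{4+\nu})$ on near-circular gaits. It uses $\dim G$ integrals.

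## III. Piecewise Baker-Campbell-Hausdorff for Gaits

To benefit from more integrals, we split the gait into segments and compare each with a polynomial reference path. The idea of solving a reference problem and correcting it comes from numerical analysis [10], [11].

### A. Reference Paths

Fix $I=[t_0,t_1]\subset[0,2\pi]$ and a polynomial $P=(P_v,P_z)$ of degree less than $s$. Assume that on $I$ we have $|P|\le\frac34$, and that the derivatives of $P$ are bounded by a fixed constant.

We use coordinates $(t,v,z)$ with $|v|,|z|\le\frac34$. The notation $O_*(\ell^k)$ means a smooth quantity whose derivatives of each order, including order zero, are $O(\ell^k)$ uniformly in $I$ and $P$. By (5), $\mathbf A=O_*(\ell^2)$, and it has no $dv$ component.

Let $M(t,z)$ be the displacement along the reference $(\tau,P(\tau))$ from $t_0$ to $t$, followed by the coordinate segment to $(t,P_v(t),z)$. Then $M=1+O_*(\ell^2)$. Define

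$$\hat{\mathbf A}=M\mathbf AM^{-1}-dM\,M^{-1}.$$

Let $Y(t)$ be $\hat{\mathbf A}$ evaluated on the velocity of a gait, and let $Z$ be the final value of the solution of $\dot Z=ZY$ on $I$. Differentiation shows that the displacement over $I$ is

$$
g_I=M(t_0,z(t_0))^{-1}\,Z\,M(t_1,z(t_1)).\tag{9}
$$

The form $\hat{\mathbf A}$ is $O_*(\ell^2)$ and has no $dv$ component. At a point of the reference, $dM=M\mathbf A$ both along the reference and in every $z$ direction. Thus $\hat{\mathbf A}$ vanishes at all points of the reference.

We claim that

$$
\hat{\mathbf A}=\mathbf A-d\chi+\mathcal E,\qquad\mathcal E=O_*(\ell^{4+\nu}),\tag{10}
$$

where $\chi(t,z)$ and $\mathcal E$ are determined by $P$, and $\mathcal E$ has no $dv$ component. For $n\ge3$, take $\chi=\log M$.

For $n=2$, write $\mathbf A=B(t,v)\,dt$. By (6), $B=\frac{\ell^2}{8}(1+v)F(0)+O_*(\ell^3)$, and

$$\hat{\mathbf A}=M\big(B(t,v)-B(t,P(t))\big)M^{-1}dt.$$

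The derivative of $MF(0)M^{-1}$ is $M[B(t,P),F(0)]M^{-1}=O_*(\ell^3)$. Conjugation by $M$ therefore changes $B(t,v)-B(t,P)$ by only $O_*(\ell^5)$. This proves (10) with $\chi=\int_{t_0}^tB(\tau,P(\tau))\,d\tau$. It also gives

$$
\hat{\mathbf A}=(v-P(t))\Big(\tfrac{\ell^2}{8}F(0)+O_*(\ell^3)\Big)dt\qquad(n=2).\tag{11}
$$

### B. Displacement Estimate

Split $[0,2\pi]$ into $J$ intervals of length $\delta$. On each interval $I$, record

$$
\int_I\mathbf A,\qquad\int_Iq(t,w)\,dt,\qquad\int_Iq(t,w)\,dz_i,\tag{12}
$$

where $q$ ranges over the monomials of degree at most $2s+1$. These are $O(J)$ gait integrals.

They are also surface integrals. Let $\zeta(v)$ be a smooth cutoff that vanishes near $-1$ and equals $1$ for $v\ge-\frac12$. Then $\int_IH\,dt$ is the integral of $\mathbf 1_I\,\partial_v(\zeta H)\,dv\wedge dt$ over the cone on the gait, which for $n=2$ is the enclosed region. The same holds with $dz_i$ in place of $dt$.

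The data (12) determine the $L^2(I)$ projection $P$ of $w$ onto polynomials of degree less than $s$. Comparison with the Taylor polynomial of $w$, after rescaling $I$ to unit length, shows that $|w-P|\le C\delta^s$ and that $P$ has bounded derivatives. Thus $P$ is a valid reference once $J$ exceeds a constant. The data and $z(0)$ also determine $z$ at the endpoints of $I$, so only $Z$ remains unknown in (9).

Since $\hat{\mathbf A}$ vanishes on the reference, $|Y|\le C\ell^2\delta^s$. For $n=2$, the matrix factor in (11) varies by $O(\ell^3\delta)$ along the segment. In both cases,

$$|[Y(t),Y(t')]|\le C\ell^{4+\nu}\delta^{2s+\nu}.$$

By (7), replacing $Z$ with $\exp\int_IY$ costs $O(\ell^{4+\nu}\delta^{2s+2+\nu})$.

To estimate $\int_IY$, use (10). The integrals of $\mathbf A$ and $d\chi$ are known exactly. Replace the coefficients of $\mathcal E$ by their Taylor polynomials of degree $2s+1$ at $(t_0,P(t_0))$. The resulting integral is determined by (12). Its error is $O(\ell^{4+\nu}\delta^{2s+3})$, because the segment stays within $O(\delta)$ of the expansion point.

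We have now estimated each $g_I$ to within $O(\ell^{4+\nu}\delta^{2s+2+\nu})$. The true and estimated factors have norm at most $1+C\ell^2\delta$, so their products differ by $O(\ell^{4+\nu}\delta^{2s+1+\nu})$. Taking $J$ proportional to $N$, and using the radial cBVI for bounded $N$, proves the following.

**Theorem 1.** *For every smooth system and integer $s\ge2$, there are $C,\ell_0>0$ such that*

$$E_N(\ell)\le C\ell^{4+\nu}N^{-2s-1-\nu}$$

*for all $\ell\le\ell_0$ and $N\ge\dim G$. Surface integrals suffice.*

## IV. Lower Bounds

Throughout this section, the system is noncommutative at $0$. We construct gaits that have identical integrals but different displacements.

For near-circular gaits, the Borsuk-Ulam theorem supplies perturbations $x$ and $-x$ with identical integrals. This alone is not enough, since the leading commutator term is quadratic and does not distinguish them. We therefore add the same second perturbation $y$ to both. Additivity keeps the integrals equal, while the commutator between $\pm x$ and $y$ changes sign.

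### A. Approximation

Apply §III-A with $P=0$ and $I=[0,2\pi]$. For $w$ supported in $(0,2\pi)$, equation (9) becomes $g_w=Z_wg_0$, where $g_0=1+O(\ell^2)$ is the displacement of the circle. The generator $Y_w$ vanishes wherever $w$ does, so it is additive over disjoint supports.

The form $\hat{\mathbf A}$ vanishes at $w=0$ and has curvature $MFM^{-1}$. The linear part of $Y_w$ is therefore $\sum_aw_af_a(t)$, where

$$f_a(t)=M\,F(\partial_{w_a}r,\partial_tr)\,M^{-1}\big|_{(t,0)}.$$

Taylor's theorem and (11) give

$$
Y_w-\sum_aw_af_a=
\begin{cases}
O(\ell^3|w|^2),&n=2,\\
O\big(\ell^2|w|(|w|+|\dot w|)\big),&n\ge3.
\end{cases}\tag{13}
$$

We next choose indices $a,b$, a linear functional $\lambda$ on matrices, and an interval $I_0\subset(0,2\pi)$, all independent of $\ell$, such that for small $\ell$

$$
\lambda[f_a(t),f_b(t')]=\ell^{4+\nu}(t'-t)^\nu k(t,t'),\tag{14}
$$

with $k=O_*(1)$ and $k(t,t)\ge c_0>0$ on $I_0$.

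For $n\ge3$, work near $t=\pi$. At that point $\partial_tr$ is parallel to $e_2$, and the vectors $\partial_{w_a}r$ span its orthogonal complement. Our choice of axes gives a nonzero bracket of order $\ell^4$, as required.

For $n=2$ there is only one index. Writing $e(t)=(\cos t,\sin t)$, we have

$$f(t)=\tfrac{\ell^2}{8}\Big(F(0)+\tfrac\ell2\nabla_{e(t)}F(0)+O_*(\ell^2)\Big),$$

$$[f(t),f(t')]=\tfrac{\ell^5}{128}[F,\nabla_{e(t')-e(t)}F](0)+O_*(\ell^6).$$

The remainder vanishes at $t=t'$, so it is divisible by $t'-t$ with the same bounds. Since $\sigma>0$, (14) follows.

### B. Bound for Near-Circular Gaits

Fix gait integrals $m_1,\dots,m_N$ and put $N'=N+\dim G$. Divide $I_0$ into $J\ge2N'$ cells of length $\delta\le1$, with left endpoints $t_j$.

*Perturbations.* Choose a nonzero smooth $\xi\ge0$ supported in $(\frac13,\frac23)$. Choose a smooth $\eta$ supported in $(0,\frac13)\cup(\frac23,1)$ that is nonnegative and nonzero on the second interval. Choose its values on the first interval so that its moments of degrees $0,1,2$ vanish. Then

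$$c_1=\iint_{\tau<\tau'}\xi(\tau)\eta(\tau')(\tau'-\tau)^\nu>0.$$

For $p\in[-1,1]^J$ and a constant $\mu>0$, set

$$
x_p(t)=\mu\delta^s\sum_jp_j\,\xi\Big(\frac{t-t_j}{\delta}\Big),\qquad
y_p(t)=\mu\delta^s\sum_j\operatorname{sgn}(p_j)\,\eta\Big(\frac{t-t_j}{\delta}\Big).
$$

We place $x_p$ in coordinate $a$ of $w$, and $y_p$ in coordinate $b$. Their supports are disjoint. For small $\mu$, all of $\pm x_p$ and $\pm x_p+y_p$ are near-circular gaits.

*Equal integrals.* We use the sphere parameterization from Pinkus's proof of the Hobby-Rice theorem [12]. For $u\in S^{N'}$, divide $[0,J]$ into consecutive intervals of lengths $Ju_0^2,\dots,Ju_{N'}^2$. Consider the function equal to $\operatorname{sgn}u_i$ on the $i$th interval, and let $p_j(u)$ be its integral over $[j-1,j]$.

The map $u\mapsto p(u)$ is continuous and odd. At most $N'$ of its coordinates differ from $\pm1$, so

$$\sum_j|p_j|\ge J/2.\tag{15}$$

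The Borsuk-Ulam theorem states that a continuous map $S^{N'}\to\mathbb R^{N'}$ agrees at some pair of antipodal points. Apply it to

$$u\mapsto\Big(m_1(x_{p(u)}),\dots,m_N(x_{p(u)}),\int Y_{x_{p(u)}}\Big).$$

For the resulting $p$, write $x=x_p$, $y=y_p$, and $D=Y_x-Y_{-x}$. Using (4), we obtain

$$
m_i(x)=m_i(-x),\qquad m_i(x+y)=m_i(-x+y),\qquad\int D=0.\tag{16}
$$

*Different displacements.* Put

$$\Delta=(Z_{x+y}-Z_{-x+y})-(Z_x-Z_{-x}).$$

The four gaits share a starting shape. By (16), any estimate based on $m_1,\dots,m_N$ has error at least $|\Delta|/(4|g_0^{-1}|)$ on one of them.

For each of these gaits, $|Y_w|\le C\ell^2\mu\delta^s$. Picard iteration gives

$$Z_w=1+\int Y_w+\iint_{t<t'}Y_w(t)Y_w(t')+O(\ell^6\mu^3\delta^{3s}).$$

Of the explicit terms, only the mixed products survive in $\Delta$. They sum to $\iint_{t<t'}\big(D(t)Y_y(t')+Y_y(t)D(t')\big)$. Since $\int D=0$, this yields

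$$\Delta=\iint_{t<t'}[D(t),Y_y(t')]+O(\ell^6\mu^3\delta^{3s}).$$

By (13), replacing $D$ with $2xf_a$ and $Y_y$ with $yf_b$ costs $O(\ell^{4+\nu}\mu^3\delta^{3s-1+\nu})$. Using $s\ge2$ and (14), we find

$$
\frac{\lambda\Delta}{\ell^{4+\nu}}=2\iint_{t<t'}x(t)y(t')(t'-t)^\nu k(t,t')+O(\mu^3\delta^{2s+1+\nu}).\tag{17}
$$

The part of the integral with both times in cell $j$ equals

$$\mu^2\delta^{2s+2+\nu}\,|p_j|\,\big(c_1k(t_j,t_j)+O(\delta)\big).$$

By (15), these parts sum to at least $c\mu^2\delta^{2s+1+\nu}$ when $\delta$ is small.

Now let $t'$ range over a cell later than the one containing $t$. The three vanishing moments of $\eta$ make the integral over that cell $O(\mu\delta^{s+4})$. Integrating against $x(t)$ and summing over cells gives $O(\mu^2\delta^{2s+3})$. Thus (17) implies

$$\lambda\Delta\ge\ell^{4+\nu}\mu^2\delta^{2s+1+\nu}\,(c-C\delta-C\mu).$$

Fix $\mu$ small, and take $J$ to be the larger of $2N'$ and a sufficiently large constant. This proves the following theorem, which with Theorem 1 gives (2).

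**Theorem 2.** *If the system is noncommutative at $0$, the axes are chosen as in §II-A, and $s\ge2$ is an integer, then there are $c,\ell_0>0$ such that*

$$E_N(\ell)\ge c\,\ell^{4+\nu}N^{-2s-1-\nu}$$

*for all $\ell\le\ell_0$ and $N\ge1$.*

### C. Bound for Simple Gaits

Now let $n=2$. Consider all counterclockwise, simple, piecewise smooth gaits that start at $0$ and have length at most $L$. An *adaptive estimate* requests $N$ numbers $\iint_\phi h_k$ and returns any function of the answers. Each integrable height function $h_k$ may depend arbitrarily on the earlier answers. Let $E_N^{\rm ad}(L)$ be the infimum of the worst-case errors of such estimates.

We will join two regions by two corridors, and hide from the estimate which corridor has been cut. All rectangles below are parallel to the axes.

A *chain* is a finite sequence of rectangles placed side by side from left to right, in which neighbors share a segment of positive length. A *link* is a square in the chain whose vertical range is contained in those of both neighbors. Replacing a link by a chain that lies within it and spans its width produces another chain. Deleting a link cuts the chain.

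**Lemma.** *Let $Q$ be a square and $h:Q\to\mathbb R^k$ be integrable. There are a square $Q'\subset Q$ and a vector $\mathbf c$ with the following property. For every measurable $S\subset Q'$, some chain $\Gamma_S\subset Q$ spans the width of $Q$, has at most $2k+3$ rectangles, contains $Q'$ as a link, and satisfies*

$$\iint_{(\Gamma_S\setminus Q')\cup S}h=\mathbf c.$$

*Proof.* For each subsquare of $Q$, take the linear span of the integrals of $h$ over its subrectangles. Choose a subsquare $Q_0$ whose span $\mathcal V$ has least dimension $d$. Every subrectangle of $Q_0$ then has the same span. By Lebesgue differentiation, $h\in\mathcal V$ almost everywhere on $Q_0$.

Let $[b_-,b_+]$ be the vertical range of $Q_0$, and divide $Q_0$ into $d+1$ vertical strips. For $i\le d$, we choose a horizontal interval $I_i$ in strip $i$ and a height $b_i\in(b_-,b_+)$. We require the functions

$$H_i(b)=\iint_{I_i\times[b_-,b]}h$$

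to have derivatives $H_i'(b_i)$ that form a basis of $\mathcal V$. The choices can be made successively. Some rectangle in strip $i$ has its integral outside the span of the earlier vectors. The corresponding $H_i$ is absolutely continuous, so its derivative lies outside that span at some interior height.

Start with the band of $Q$ between heights $b_-$ and $b_+$, and lower its top to $b_i$ over each $I_i$. Let $\mathbf c$ be the integral of $h$ over this chain. Moving the heights by $\tau_i$ changes the integral by

$$\Theta(\tau)=\sum_i\big(H_i(b_i+\tau_i)-H_i(b_i)\big)=\Lambda\tau+o(|\tau|),$$

where $\Lambda:\mathbb R^d\to\mathcal V$ is invertible. For every sufficiently small $u\in\mathcal V$, the continuous map $\tau\mapsto\tau+\Lambda^{-1}(u-\Theta(\tau))$ sends a fixed small ball into itself. Brouwer's fixed point theorem then solves $\Theta(\tau)=u$.

Choose a short interval $I'$ in the interior of the last strip. Over $I'$, narrow the band to the square $Q'=I'\times[b_-,b_-+|I'|]$. Narrowing and then replacing $Q'$ by $S$ changes the integral by an element of $\mathcal V$. This element tends to zero with $|I'|$, uniformly in $S$. For short enough $I'$, it can therefore be cancelled by moving the heights $b_i$. If $d=0$, there is nothing to cancel. ∎

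*Equal answers.* Rotate the axes so that $|[F,\nabla_{e_1}F](0)|=\sigma$. Put $\rho=L/13$ and

$$K_j=[j\rho,(j+1)\rho]\times[0,\rho],\qquad j=0,1,2.$$

Join $K_0$ to $K_2$ by bands of thickness $\epsilon$ along the bottom and top of $K_1$. Regard each band as a chain with a link of side $\epsilon$ at its middle. A *ring* is any region obtained by replacing these two links with chains inside them.

We answer the requests while maintaining two squares $Q_k^1,Q_k^2$, one in each corridor, with the following property after $k$ answers:

> For any measurable $S^i\subset Q_k^i$, there is a ring with links $Q_k^1,Q_k^2$ such that replacing the links by $S^1,S^2$ gives a region consistent with all $k$ answers. The number of rectangles in the ring is bounded in terms of $k$ alone.

For $k=0$, the initial links have this property. Given the next request, apply the lemma in each $Q_k^i$ to $h=(h_1,\dots,h_{k+1})$. This gives squares $Q_{k+1}^i$ and chains $\Gamma^i_S$.

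Use the property at stage $k$ with the sets $\Gamma^i_\varnothing\setminus Q^i_{k+1}$, and fix the ring that it supplies. Answer the request with the integral of $h_{k+1}$ over the resulting region. Now, given any $S^i\subset Q_{k+1}^i$, replace the links $Q_k^i$ of this fixed ring by $\Gamma^i_{S^i}$. By the lemma, substituting $S^i$ for the new links reproduces all $k+1$ answers. The property therefore holds at stage $k+1$.

After $N$ answers, apply the property twice: once with the upper link empty and the lower link full, and once the other way around. We obtain two simple polygons with identical answers. Their boundaries start at $0$ and have length $12\rho+O_N(\epsilon)$, which is at most $L$ for small $\epsilon$.

*Different displacements.* Let $k_j$ be the displacement of the loop that runs along the first axis to $(j\rho,0)$, circles $K_j$ counterclockwise, and returns along the axis.

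Inside the two initial links, our polygons have boundary length $O_N(\epsilon)$. Outside them, the edges converge to fixed segments as $\epsilon\to0$. Each stub of the cut corridor becomes a retraced segment, which contributes nothing. The displacement therefore tends to $k_2k_0$ when the lower corridor is intact, and to $k_1^{-1}k_2k_1k_0$ when the upper one is.

If $o_j$ is the center of $K_j$, then (8) gives

$$\log k_j=\rho^2F(0)+\rho^2\nabla_{o_j}F(0)+O(\rho^4).$$

Since $o_2-o_1=\rho e_1$, the two limits differ by

$$k_1^{-1}(k_2k_1-k_1k_2)k_0=-\rho^5[F,\nabla_{e_1}F](0)+O(\rho^6).$$

The worst-case error is at least half the norm of this difference. Combining this with (8) proves (3).

**Theorem 3.** *Let $n=2$ and $\sigma>0$. There are $C,L_0>0$, depending only on the system, such that*

$$
\frac{\sigma L^5}{2\cdot13^5}-CL^6\le E^{\rm ad}_N(L)\le\frac{\sigma L^5}{768}+CL^6
$$

*for all $L\le L_0$ and $N\ge\dim G$.*

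## V. Application of Bounds

We now take $G=SE(2)$ and $n=2$. In components,

$$[X,Y]=(X^yY^\theta-Y^yX^\theta,\ \ Y^xX^\theta-X^xY^\theta,\ \ 0).$$

### A. Differential Drive Car

The car has $F^\theta\equiv0$. Both $F$ and $\nabla F$ are then translations, so $\sigma=0$. This agrees with the known exactness of its cBVI in suitable coordinates [1], [2].

Where the curvature is nonzero, exactness is the only alternative to our lower bounds. Suppose that $F\ne0$ and $[F,\nabla F]=0$ throughout a disk centered at $0$. Along a ray, in the radial frame, the second condition reads

$$F^\theta(F^{xy})'=(F^\theta)'F^{xy}.$$

Thus $F^{xy}/F^\theta$ is constant on each interval where $F^\theta\ne0$. Since $F$ never vanishes, $F^\theta$ vanishes either nowhere or everywhere on the ray. All rays meet at $0$, so the values of $F$ are either all multiples of $F(0)$ or all translations. In both cases they commute, and (5) and (7) show that the radial cBVI is exact.

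Consequently, on a disk where $F\ne0$, either three height functions give every displacement exactly, or Theorems 2 and 3 apply at some shape.

### B. Purcell Swimmer

Consider the Purcell swimmer [13] with three unit links and lateral drag twice the longitudinal drag. The outer links point along $(-\cos\alpha_1,\sin\alpha_1)$ and $(\cos\alpha_2,\sin\alpha_2)$. We compute $\sigma$ at the straight shape by a small-angle expansion, as used for this system in [14].

Let $(U,V,W)$ be the forward, lateral, and angular velocity of the middle link. With $\varepsilon_1=-1$ and $\varepsilon_2=1$, put $V_i=V+\varepsilon_iW/2$ and $\Omega_i=\dot\alpha_i+\varepsilon_iW$. The tangential and normal velocities at the center of outer link $i$ are

$$
T_i=\varepsilon_iU\cos\alpha_i+V_i\sin\alpha_i,\qquad
R_i=-\varepsilon_iU\sin\alpha_i+V_i\cos\alpha_i+\tfrac12\Omega_i.
$$

Force and torque balance say that $(U,V,W)$ minimizes the dissipation

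$$U^2+2V^2+\tfrac16W^2+\sum_i\big(T_i^2+2R_i^2+\tfrac16\Omega_i^2\big).$$

Write $\alpha_1=\beta+\gamma$ and $\alpha_2=\beta-\gamma$. At order zero in the angles, $U=0$ and

$$
V=-\tfrac13\dot\beta,\quad W=\tfrac{14}{27}\dot\gamma,\quad
V_i=-\tfrac13\dot\beta+\tfrac{7}{27}\varepsilon_i\dot\gamma,\quad
R_i=\tfrac16\dot\beta+\tfrac1{54}\varepsilon_i\dot\gamma.
$$

Neither $V$ nor $W$ has a first order term. With the values above, the forward balance at first order and the torque balance at second order are

$$
3U^{(1)}=\sum_i\varepsilon_i(2R_i-V_i)\alpha_i,\qquad
9W^{(2)}=6\beta U^{(1)}+\sum_i\varepsilon_i(V_i+R_i)\alpha_i^2.
$$

Their solutions are

$$
U^{(1)}=-\tfrac49\gamma\dot\beta-\tfrac4{27}\beta\dot\gamma,\qquad
W^{(2)}=-\tfrac29\beta\gamma\dot\beta+\big(\tfrac5{81}\gamma^2-\tfrac1{27}\beta^2\big)\dot\gamma.
$$

Taking the curvature and using $d\beta\wedge d\gamma=-\frac12\,d\alpha_1\wedge d\alpha_2$, we obtain

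$$F(0)=\big(-\tfrac5{81},0,0\big),\qquad F^\theta=-\tfrac1{27}(\alpha_1+\alpha_2)+O(|\alpha|^2).$$

The bracket $[F,\nabla F](0)$ is therefore a lateral translation, and

$$\sigma=\frac5{81}\cdot\frac{\sqrt2}{27}=\frac{5\sqrt2}{2187}>0.$$

All three theorems apply. In particular, no formula using a bounded number of integrals chosen in advance predicts this swimmer's displacement to $o(\ell^5)$ on all near-circular convex gaits about the straight shape.

## VI. Conclusion

Near a noncommutative shape, integrals chosen in advance cannot remove fifth order error with two shape variables, or fourth order error with more. The radial cBVI already reaches these orders. On near-circular gaits, further integrals reduce the coefficient at the rates in (2). On simple gaits in two shape variables restricted only in length, even adaptively chosen surface integrals improve the leading worst-case error by at most an absolute factor.

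These results concern small gaits, and we have not optimized the constants. They do not cover methods that first fit a body frame to samples of the gait and then integrate in that frame [15]. The best adaptive rate on near-circular gaits remains open, as does the best rate on all convex gaits when corners are allowed.
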